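\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\title{On the gain from the zero bias transform in testing normality\\ with the empirical characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero bias test of normality applies a differential operator to the empirical characteristic function, whereas the BHEP test uses this function as it is. We determine what the operator gains against least favourable alternatives. For the weight $\exp(-at^2)$, the sample size needed to detect every distribution at Kolmogorov distance at least $\delta$ from the normal family is of exact order $\delta^{3}\exp(\kappa(a)/\delta^2)$ for the zero bias test and $\delta\exp(\kappa(a)/\delta^2)$ for the BHEP test, where $\kappa(a)=\frac\pi2\sqrt{a/(a+1)}\arsinh\sqrt a$. Hence the BHEP test needs of the order of $n\log n$ observations to guarantee what the zero bias test guarantees with $n$. No moment condition is imposed, and the result holds with the same $\kappa(a)$ in every dimension. It rests on a stability inequality for the fixed point characterization of the normal law that is sharp up to a constant factor.
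\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,X_2,\ldots$ be independent real random variables with common law $P$, and consider the hypothesis
\[
H_0:\ P\in\mathcal N=\{N(\mu,\sigma^2):\mu\in\R,\ \sigma^2>0\}.
\]
Two closely related tests of $H_0$ use the empirical characteristic function of the residuals $Y_{n,j}=(X_j-\overline X_n)/S_n$, where $S_n^2=n^{-1}\sum_{j}(X_j-\overline X_n)^2$. The BHEP test, see \cite{BH,EP,HW}, compares it with the characteristic function $\varphi_0(t)=\exp(-t^2/2)$ of $N=N(0,1)$. The test of Ebner \cite{E} inserts it into the initial value problem $\varphi'(t)+t\varphi(t)=0$, $\varphi(0)=1$, which expresses that $N$ is the fixed point of the zero bias transform of \cite{GR}.

Fix $a>0$ and put $w(t)=\exp(-at^2)$. We call a law \emph{standardized} if it has mean $0$ and variance $1$. For such a law $P$, with characteristic function $\varphi_P$, let
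\[
\Delta_0(P)=\int_{\R}|\varphi_P(t)-\varphi_0(t)|^2w(t)\dd t,\qquad
\Delta_1(P)=\int_{\R}|\varphi_P'(t)+t\varphi_P(t)|^2w(t)\dd t .
\]
If $\widehat P_n$ is the empirical law of the residuals, the two statistics are $T_{n,r}=n\Delta_r(\widehat P_n)$, $r\in\{0,1\}$. Thus $T_{n,0}$ is a constant multiple of the BHEP statistic, and $T_{n,1}$ is the statistic $Z_{n,a}$ of \cite{E}.

Limit laws under $H_0$ and under contiguous and fixed alternatives are available for both tests, see \cite{BEH,E,HW}, and see \cite{EHS} for the multivariate zero bias test. For the BHEP test one also has consistency without moment conditions \cite{Cs}, Bahadur efficiencies \cite{EH} and the spectrum of the limiting covariance operator \cite{EEHOR,GPT}. These results do not say how far from normal a law can be and still pass either test at a given sample size. Nor do they say how large the neighbourhoods $\{\Delta_1\le\varepsilon\}$ are that Section 4 of \cite{E} suggests for model validation. The functional $\Delta_1$ is a squared kernel Stein discrepancy, and by \cite{GM} it controls weak convergence on the line. On the other hand, smooth kernels do not control the Wasserstein distance at any polynomial rate, see \cite{VG}.

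We ask whether the zero bias transform makes the test harder to deceive, and by how much. Let $d_K$ be the Kolmogorov distance and $d_K(P,\mathcal N)=\inf_{Q\in\mathcal N}d_K(P,Q)$. Put
\begin{equation}\label{eq:kappa}
\kappa(a)=\frac{\pi}{2}\sqrt{\frac{a}{a+1}}\,\arsinh\sqrt a,\qquad
\Psi_r(\delta)=\delta^{-1-2r}\exp\left(-\frac{\kappa(a)}{\delta^2}\right).
\end{equation}
We prove that, as $\delta\to0$,
\begin{equation}\label{eq:main}
\inf\{\Delta_r(P):\ P\text{ standardized},\ d_K(P,N)\ge\delta\}\asymp\Psi_r(\delta),
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. We then show that the sample size needed to detect all laws with $d_K(P,\mathcal N)\ge\delta$ is of order $1/\Psi_r(\delta)$. The two tests share the exponent and differ by the factor $\delta^{2}$. To see this difference one has to locate the extremal distance with relative error $O(\delta^2)$.

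The classical relative of (\ref{eq:main}) is the Chebyshev--Markov--Stieltjes inequality for laws with prescribed moments, see \cite{Sz} and, for the normal case, \cite{LB}. Our lower bound uses the construction of one-sided approximations from Laguerre--P\'olya functions due to Holt and Vaaler \cite{HV}. The upper bound uses rescaled and reweighted Gauss--Hermite rules. Rules of this form were introduced for numerical integration with Gaussian kernels in \cite{KOG,KS}, see also \cite{GRR}. We use a different scale, at which the two constructions match. To our knowledge neither $\kappa(a)$ nor the power of $\delta$ was known for either test.

Section \ref{sec:stab} proves the lower bound in (\ref{eq:main}), and Section \ref{sec:lfa} exhibits laws that attain it. Section \ref{sec:size} deduces the required sample sizes, and Section \ref{sec:multi} extends the results to random vectors. Section \ref{sec:conc} lists open problems. The proofs of four lemmas are collected in the Appendix.

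\section{Stability of the initial value problem}\label{sec:stab}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $a$ and, where these occur, on the level, the target power and the dimension. We set
\[
s=\sqrt{1+1/a},\qquad q=\frac{s-1}{s+1},\qquad\text{so that}\qquad \kappa(a)=\frac{\pi}{4s}\log\frac1q .
\]
Let $h_0,h_1,\ldots$ be the Hermite polynomials orthonormal with respect to $N$, let $b_j=4^{-j}\binom{2j}{j}$, and put $e_l(x)=h_l(\sqrt{2s}\,x)\exp(-(s-1)x^2/2)$. Mehler's formula, see \cite{Sz}, reads
\[
\sum_{l\ge0}\zeta^lh_l(u)h_l(v)=\frac1{\sqrt{1-\zeta^2}}\exp\left(\frac{2\zeta uv-\zeta^2(u^2+v^2)}{2(1-\zeta^2)}\right),\qquad|\zeta|<1,
\]
with locally uniform convergence for complex $u,v$. For $\zeta=q$ it gives
\begin{equation}\label{eq:M1}
\int_\R e^{it(x-x')}w(t)\dd t=\sqrt{\frac\pi a}\,e^{-(x-x')^2/(4a)}=C_a\sum_{l\ge0}q^le_l(x)e_l(x'),\qquad C_a=\sqrt{\frac{\pi(1-q^2)}a}.
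\end{equation}
The cases $u=v$ and $v=0$ give, for $|z|<1$,
\begin{equation}\label{eq:M2}
\sqrt{1-z}\,\sum_{j\ge0}h_j(y)^2z^j=\frac1{\sqrt{1+z}}\exp\left(\frac{zy^2}{1+z}\right)=\sum_{j\ge0}\sqrt{b_j}\,h_{2j}(\sqrt2\,y)z^j .
\end{equation}
For odd $k$ let $y_1,\ldots,y_k$ be the zeros of $h_k$ and $\lambda_i=1/(kh_{k-1}(y_i)^2)$ the Gauss--Hermite weights. The weight of the node $0$ is $1/h_k'(0)^2=1/(kb_{(k-1)/2})$. We denote it by $\sqrt s\,\tau_k$. By Stirling's formula,
\begin{equation}\label{eq:tau}
\frac{\tau_k}2=\delta_k\left(1+O(1/k)\right),\qquad\text{where}\quad\delta_K=\sqrt{\frac{\pi}{8sK}},\quad K>0 .
\end{equation}

Write $\|\cdot\|_{L^2}$ for the norm of $L^2(w(t)\dd t)$. For a finite signed measure $\nu$ with finite first absolute moment and Fourier transform $\varphi_\nu$, put
\[
\|\nu\|_0=\|\varphi_\nu\|_{L^2},\qquad\|\nu\|_1=\|\varphi_\nu\|_{L^2}+\|\varphi_\nu'\|_{L^2}.
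\]

\begin{lemma}\label{lem:energy}
For standardized $P$ we have $\Delta_1(P)\ge2(1+a)\Delta_0(P)$ and $\|P-N\|_r^2\le4\Delta_r(P)$, $r\in\{0,1\}$.
\end{lemma}
\begin{proof}
The function $D=\varphi_P-\varphi_0$ and its derivative are bounded, $D(0)=0$, and $\Delta_1=\|D'+tD\|_{L^2}^2$. Expanding the squares and integrating by parts yields
\[
\|D'+tD-D/t\|_{L^2}^2=\Delta_1-2(1+a)\Delta_0,\qquad
\|D'\|_{L^2}^2+(1+2a)\|tD\|_{L^2}^2=\Delta_1+\Delta_0 .
\]
Both claims follow, since $\sqrt{1/2}+\sqrt{3/2}<2$.
\end{proof}

These norms control integrals of entire functions. For entire $g$ let
\[
[g]_r^2=\int_{\R^2}\frac{|g(u+iv)|^2}{(1+u^2+v^2)^r}\,e^{-v^2/a}\dd u\dd v .
\]
The denominator is the source of the difference between the two tests. The next two lemmas are proved in Appendices \ref{app:dual} and \ref{app:major}.

\begin{lemma}\label{lem:dual}
We have $[e_l]_0\le Cq^{-l/2}$ for all $l$. If $r\in\{0,1\}$ and $[g]_r<\infty$, then
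\[
\left|\int g(u-x)\dd\nu(u)\right|\le C(1+|x|)^r\,[g]_r\,\|\nu\|_r,\qquad x\in\R .
\]
\end{lemma}

\begin{lemma}\label{lem:major}
Let $I$ be the indicator of $[0,\infty)$ and $G_k(z)=\exp(-z^2/k^2)$. For all large odd $k$ and all $|x|\le\sqrt k$ there is an entire function $U$, real and bounded on $\R$, such that $U\ge I$ on $\R$ and
\begin{align}
\int(U-I)(u-x)\dd N(u)&\le\frac{\tau_k}{2}\,e^{-x^2/2}\left(1+\frac{C|x|}{\sqrt k}\right),\label{eq:U1}\\
[UG_k]_r&\le Ck^{-7/4-r/2}q^{-k}\exp\big(C_0|x|\sqrt k\big),\qquad r\in\{0,1\}.\label{eq:U2}
\end{align}
Here $C_0$ depends only on $a$.
\end{lemma}

We combine them in a form that will also serve in Section \ref{sec:multi}. On the line only $\rho=1$ and $j=0$ are needed.

\begin{lemma}\label{lem:tail}
Let $K$ be a sufficiently large real number, $\mu$ a finite positive measure with finite second moment, $\rho\ge0$ and $\nu=\mu-\rho N$. Suppose that $\|\nu\|_r^2\le K^{r+1/2}q^{2K}$. Then, for $|x|\le K^{1/4}$ and real $j\in[0,K/2]$,
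\[
\nu([x,\infty))\le\rho\,\delta_K\left(1+\frac{C(1+j)}{K}\right)+\frac{Cq^{j}}{K^{3/2}}+\frac{C}{K^2}\int(u-x)^2\dd\mu(u).
\]
\end{lemma}
\begin{proof}
Define $C_1$ by $q^{C_1}=e^{-C_0-1}$, and let $k$ be the largest odd integer not exceeding $K-j-C_1|x|\sqrt K$. For large $K$ we have $K/3\le k\le K$ and $|x|\le\sqrt k$. Take $U$ from Lemma \ref{lem:major}. With all integrands evaluated at $u-x$,
\begin{align*}
\nu([x,\infty))&=-\int(U-I)G_k\dd\nu+\int UG_k\dd\nu+\int I\,(1-G_k)\dd\nu\\
&\le\rho\int(U-I)\dd N+\int UG_k\dd\nu+k^{-2}\int(u-x)^2\dd\mu(u),
\end{align*}
because $\mu\ge0$, $U\ge I$ and $0\le G_k\le1$. By (\ref{eq:tau}) and (\ref{eq:U1}), the first term is at most
\[
\rho\,\delta_K\exp\left(\frac{C(1+j)}K+\frac{C|x|}{\sqrt K}-\frac{x^2}2\right),
\]
and $C|x|/\sqrt K-x^2/2\le C^2/(2K)$. By Lemma \ref{lem:dual} and (\ref{eq:U2}), the second term is at most
\[
C(1+|x|)K^{-3/2}q^{K-k}e^{C_0|x|\sqrt K}\le CK^{-3/2}q^j(1+|x|)e^{-|x|\sqrt K}\le CK^{-3/2}q^j.\qedhere
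\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r\in\{0,1\}$ and $0<\delta\le1$. Every standardized law $P$ with $d_K(P,N)\ge\delta$ satisfies $\Delta_r(P)\ge c\,\Psi_r(\delta)$.
\end{theorem}
\begin{proof}
Let $K$ be large and suppose that $4\Delta_r(P)\le K^{r+1/2}q^{2K}$. Lemmas \ref{lem:energy} and \ref{lem:tail} give
\begin{equation}\label{eq:oneside}
P([x,\infty))-N([x,\infty))\le\delta_K+CK^{-3/2},\qquad|x|\le K^{1/4}.
\end{equation}
Since $N([K^{1/4},\infty))=O(K^{-3/2})$, monotonicity extends this bound to all $x$. It also applies to the reflection of $P$. Hence $d_K(P,N)\le\delta_K(1+C_2/K)$ for some constant $C_2$.

For small $\delta$ choose $K=\pi/(8s\delta^2)+2C_2$. Then $\delta_K=\delta\sqrt{1-2C_2/K}\le\delta(1-C_2/K)$, so that $\delta_K(1+C_2/K)<\delta$. Therefore $d_K(P,N)\ge\delta$ forces
\[
4\Delta_r(P)>K^{r+1/2}q^{2K}\ge c\,\Psi_r(\delta).
\]
This proves the claim for $\delta\le\delta_0$, say. For larger $\delta$ use the bound at $\delta_0$ and the boundedness of $\Psi_r$.
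\end{proof}

The law $\widehat P_n$ is standardized, and $D_n=d_K(\widehat P_n,N)$ is the Kolmogorov--Smirnov statistic with estimated parameters. We thus obtain a deterministic inequality between test statistics.

\begin{corollary}
For every sample with $S_n>0$ we have $Z_{n,a}\ge c\,nD_n^{-3}\exp(-\kappa(a)/D_n^2)$.
\end{corollary}

\section{Least favourable alternatives}\label{sec:lfa}
Let $k$ be odd, and write $\cR[g]=\int g\dd N-\sum_i\lambda_ig(y_i)$ for the error of the Gauss--Hermite rule. It vanishes for odd functions and for polynomials of degree less than $2k$. By Markov's remainder formula, $\cR[y^{2j}]\ge0$ for all $j$, and $\cR[y^{2k}]=k!$. The following bound is uniform in $k$ and is proved in Appendix \ref{app:alias}.

\begin{lemma}\label{lem:alias}
For $j\ge k$ we have $|\cR[h_j^2]|\le(j-k+1)^3$.
\end{lemma}

Put $\theta=(s-1)/(2s)=q/(1+q)$. Let $\mu_k$ be the measure with mass $s^{-1/2}\lambda_i\exp(\theta y_i^2)$ at $y_i/\sqrt s$, $i=1,\ldots,k$. A change of variables shows that
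\begin{equation}\label{eq:transfer}
\int g\dd(N-\mu_k)=s^{-1/2}\,\cR\big[g(y/\sqrt s)\,e^{\theta y^2}\big].
\end{equation}
Expanding the exponential, we see that $m_{2l}=\int x^{2l}\dd(N-\mu_k)$ is positive for every $l\ge0$. So $\mu_k$ lacks both mass and variance. We define $P_k$ by adding to $\mu_k$ an atom of mass $m_0/2$ at each of the points $\pm\sqrt{m_2/m_0}$.

\begin{theorem}\label{thm:upper}
The laws $P_k$ are symmetric and standardized, their sixth moments are bounded, and
\[
d_K(P_k,\mathcal N)\ge\tau_k/2,\qquad\Delta_r(P_k)\le Ck^{r+1/2}q^{2k},\quad r\in\{0,1\}.
\]
In particular, for each small $\delta$ there is a $k$ with $d_K(P_k,\mathcal N)\ge\delta$ and $\Delta_r(P_k)\le C\Psi_r(\delta)$, and (\ref{eq:main}) holds.
\end{theorem}
\begin{proof}
Symmetry and standardization hold by construction. Since $P_k(\{0\})=\tau_k$, the distance from $P_k$ to any continuous law is at least $\tau_k/2$.

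We first bound $\Delta_r(\mu_k)$, defined by the same integrals as for probability measures. Let $\varepsilon_l=\int e_l\dd(N-\mu_k)$. By (\ref{eq:transfer}), $\varepsilon_l=s^{-1/2}\cR[h_l(\sqrt2\,y)]$, which is zero if $l$ is odd or $l<2k$. The Taylor coefficients of $\sqrt{1-z}$ have absolute sum $2$. Hence (\ref{eq:M2}) and Lemma \ref{lem:alias} give
\begin{equation}\label{eq:eps}
|\varepsilon_{2j}|\le2\,b_j^{-1/2}(j-k+1)^3\le Ck^{1/4}(j-k+1)^4,\qquad j\ge k .
\end{equation}
The Hermite recurrences show that
\[
xe_l-e_l'=\sqrt{s/2}\,\big(\sqrt{l+1}\,e_{l+1}-\sqrt l\,e_{l-1}\big),
\]
and this function has mean zero under $N$. Moreover $(ix+t)e^{itx}=i(x-\partial_x)e^{itx}$. We integrate (\ref{eq:M1}) in both variables against $N-\mu_k$, which is permitted because $\sum_lq^l|e_l(x)e_l(x')|$ is bounded. We also apply $(x-\partial_x)(x'-\partial_{x'})$ to (\ref{eq:M1}) and sum over the atoms of $\mu_k$. This yields
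\[
\Delta_0(\mu_k)=C_a\sum_{l\ge0}q^l\varepsilon_l^2,\qquad
\Delta_1(\mu_k)=\frac{sC_a}{2}\sum_{l\ge0}q^l\big(\sqrt{l+1}\,\varepsilon_{l+1}-\sqrt l\,\varepsilon_{l-1}\big)^2 .
\]
By (\ref{eq:eps}), $\Delta_r(\mu_k)\le Ck^{r+1/2}q^{2k}$.

Next we treat the two added atoms. For $0<z<1$, formula (\ref{eq:M2}) gives
\[
M(z):=\cR\big[e^{zy^2/(1+z)}\big]=\sqrt{1-z^2}\,\sum_{j\ge k}\cR[h_j^2]\,z^j .
\]
By (\ref{eq:transfer}) and Lemma \ref{lem:alias},
\[
m_0=s^{-1/2}M(q)\le Cq^k,\qquad m_2=s^{-3/2}(1+q)^2M'(q)\le Ckq^k .
\]
By the triangle inequality, the added atoms change $\sqrt{\Delta_0}$ by at most $Cm_0\le Cq^k$, and $\sqrt{\Delta_1}$ by at most $C(m_0+\sqrt{m_0m_2})\le C\sqrt k\,q^k$. This proves the bound on $\Delta_r(P_k)$.

The sixth moment of $P_k$ is $15-m_6+m_2^3/m_0^2$. Put $\omega_j=\theta^j\cR[y^{2j}]/j!$, so that $0\le\omega_j\le(2\theta)^j$ with $2\theta<1$. Then $m_0=s^{-1/2}\sum_j\omega_j$ and $m_2=s^{-3/2}\theta^{-1}\sum_jj\omega_j$. H\"older's inequality gives $m_2^3/m_0^2\le C\sum_jj^3\omega_j\le C$.

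Finally, let $k$ be the largest odd integer with $\tau_k\ge2\delta$. By (\ref{eq:tau}), $k=\pi/(8s\delta^2)+O(1)$, whence $k^{r+1/2}q^{2k}\asymp\Psi_r(\delta)$.
\end{proof}

Already small values of $k$ give a small discrepancy. For $a=1$ the law $P_5$ has an atom of mass $\frac8{15}2^{-1/4}\approx0.448$ at the origin, so its distance from $\mathcal N$ exceeds $0.22$. Numerical evaluation of the series above gives $\Delta_1(P_5)<10^{-5}$, whereas the asymptotic $5\%$ critical value of $Z_{n,1}$ is about $2.24$, see Table 2 of \cite{E}.

\section{Uniform consistency and required sample size}\label{sec:size}
Fix $0<\alpha<\beta<1$. The test based on $T_{n,r}$ rejects if $S_n=0$ or if $T_{n,r}$ exceeds its $(1-\alpha)$-quantile $t_{n,r}$ under $H_0$. The limit null law of $T_{n,r}$ is that of the squared norm of a non-zero centred Gaussian element, see \cite{E,HW}. Its distribution function is continuous, and strictly increasing on $(0,\infty)$, so $t_{n,r}$ converges to its $(1-\alpha)$-quantile.

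Let $n_r(\delta)$ be the smallest integer such that, for all $n\ge n_r(\delta)$, the test has power at least $\beta$ against \emph{every} law $P$ with $d_K(P,\mathcal N)\ge\delta$. These laws need not have any moments. The next lemma is proved in Appendix \ref{app:null}.

\begin{lemma}\label{lem:null}
Let $Q_n$ be standardized laws with bounded sixth moments that converge weakly to $N$, and let $n\Delta_r(Q_n)\to0$. Then $T_{n,r}$, computed from $n$ observations with law $Q_n$, has the same limit law as under $H_0$.
\end{lemma}

\begin{theorem}\label{thm:size}
As $\delta\to0$,
\[
n_1(\delta)\asymp\delta^{3}\exp\left(\frac{\kappa(a)}{\delta^2}\right)\qquad\text{and}\qquad n_0(\delta)\asymp\delta\,\exp\left(\frac{\kappa(a)}{\delta^2}\right).
\]
\end{theorem}
\begin{proof}
Let $n\ge C_3/\Psi_r(\delta)$ and $d_K(P,\mathcal N)\ge\delta$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, the empirical law of $X_1,\ldots,X_n$ lies within $\delta^3$ of $P$ with probability at least $1-2\exp(-2n\delta^6)$. This exceeds $\beta$ for small $\delta$. On this event either $S_n=0$, or the empirical law has distance at least $\delta-\delta^3$ from $N(\overline X_n,S_n^2)$. In the second case $d_K(\widehat P_n,N)\ge\delta-\delta^3$. Since $\Psi_r(\delta-\delta^3)\asymp\Psi_r(\delta)$, Theorem \ref{thm:lower} gives $T_{n,r}\ge cC_3$. For large $C_3$ this exceeds $\sup_nt_{n,r}$. Hence $n_r(\delta)\le C/\Psi_r(\delta)$.

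Suppose now that $n_r(\delta)\Psi_r(\delta)\to0$ along some sequence $\delta\to0$. Then we can choose $n\ge n_r(\delta)$ with $n\to\infty$ and $n\Psi_r(\delta)\to0$. The laws $P_k$ of Theorem \ref{thm:upper} satisfy $d_K(P_k,\mathcal N)\ge\delta$ and $n\Delta_r(P_k)\to0$, and they converge to $N$ by Theorem \ref{thm:lower}. By Lemma \ref{lem:null} the power against them tends to $\alpha<\beta$, a contradiction.
\end{proof}

Comparing the two orders and inverting them answers the question of the Introduction.

\begin{corollary}
We have $n_0(\delta)\asymp n_1(\delta)\log n_1(\delta)$ as $\delta\to0$. The smallest uniformly detectable distance $d_{n,r}=\inf\{\delta:n_r(\delta)\le n\}$ satisfies
\[
\frac{\kappa(a)}{d_{n,r}^2}=\log n+\left(r+\frac12\right)\log\log n+O(1),\qquad n\to\infty .
\]
\end{corollary}

\section{The multivariate case}\label{sec:multi}
Let $p\ge2$. A law on $\R^p$ is standardized if it has mean $0$ and covariance matrix $\mathrm I_p$. We write $N_p$ for the standard normal law and $\varphi_0$ for its characteristic function. We use the weight $\exp(-a|t|^2)$ and replace $\varphi_P'$ by $\nabla\varphi_P$ in $\Delta_1$. The residuals are $\Sigma_n^{-1/2}(X_j-\overline X_n)$, where $\Sigma_n$ is the sample covariance matrix, and we reject whenever $\Sigma_n$ is singular. This gives the multivariate BHEP test and the test of Ebner, Henze and Strieder \cite{EHS}. Now $\mathcal N$ is the family of non-degenerate normal laws, and $d_K(P,Q)$ is the supremum of $|P(H)-Q(H)|$ over all half-spaces $H$.

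\begin{theorem}
Theorems \ref{thm:lower} and \ref{thm:size} and relation (\ref{eq:main}) hold in $\R^p$, with $N_p$ in place of $N$ and with the same functions $\Psi_r$.
\end{theorem}
\begin{proof}
We begin with the lower bound. Let $X$ have the standardized law $P$, and assume that $\Delta_r(P)\le c_0K^{r+1/2}q^{2K}$, where $K$ is large and $c_0$ is a small constant. If $r=0$, put $\vartheta=1$. If $r=1$, let $\vartheta$ be the mean of $\psi=\varphi_P/\varphi_0$ under the Gaussian density proportional to $\exp(-(1+a)|t|^2)$. By Parseval's formula, $0<\vartheta\le C$. Put $D=\varphi_P-\vartheta\varphi_0$. We have $\Delta_1=\int|\nabla\psi|^2\exp(-(1+a)|t|^2)\dd t$. For $r=1$ the Gaussian Poincar\'e inequality and an integration by parts therefore give
\[
\|D\|_{L^2}^2\le\frac{\Delta_1}{2(1+a)},\qquad\|\nabla D\|_{L^2}^2\le\Delta_1+p\|D\|_{L^2}^2 .
\]
Since $P$ is standardized, $|D(t)-(1-\vartheta)|\le C|t|^2$. Averaging over $|t|\le1/K$ shows that
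\begin{equation}\label{eq:theta}
|1-\vartheta|\le CK^{-2}+CK^{p/2}\|D\|_{L^2}\le CK^{-2}.
\end{equation}

Write $X=(X^{(1)},X')$, and let $V$ be the density of $N(0,2a\mathrm I_{p-1})$. For $y\in\R^{p-1}$ define a measure on $\R$ by
\[
\mu^y(B)=\E\big[\mathbf 1_B(X^{(1)})V(X'-y)\big].
\]
Let $\rho^y$ be $\vartheta$ times the density of $N(0,(1+2a)\mathrm I_{p-1})$ at $y$. The Fourier transform of $\nu^y=\mu^y-\rho^yN$ is
\[
t_1\mapsto(2\pi)^{1-p}\int_{\R^{p-1}}D(t_1,t')\,e^{-it'\cdot y}e^{-a|t'|^2}\dd t'.
\]
By the Cauchy--Schwarz inequality, $\|\nu^y\|_r^2\le C\Delta_r(P)$. For small $c_0$, Lemma \ref{lem:tail} thus applies to every $\nu^y$. We use it with $j=|y|$ and integrate over $|y|\le K/2$. For $|x|\le K^{1/4}$ its three terms contribute at most $\vartheta\delta_K(1+C/K)$, $CK^{-3/2}$ and $CK^{-2}(1+x^2)$. The remaining $y$ contribute at most $\int_{|y|>K/2}\mu^y(\R)\dd y\le CK^{-2}$, by Chebyshev's inequality. Now $\int\mu^y\dd y$ is the law of $X^{(1)}$, and $\int\rho^y\dd y=\vartheta$. In view of (\ref{eq:theta}), the law of $X^{(1)}$ satisfies (\ref{eq:oneside}). As $\Delta_r$ is invariant under orthogonal maps, so does the projection of $X$ on any unit vector. The rest of the proof of Theorem \ref{thm:lower} is unchanged.

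For the upper bound take $P_k\otimes N_{p-1}$. This law is standardized and has bounded sixth moments. Its distance from $\mathcal N$ is at least $\tau_k/2$, and
\[
\Delta_r(P_k\otimes N_{p-1})=\big(\pi/(1+a)\big)^{(p-1)/2}\Delta_r(P_k).
\]
Lemma \ref{lem:null} is proved below for all $p$. Half-spaces form a Vapnik--Chervonenkis class, so the expected distance between $P$ and the empirical law is at most $C/\sqrt n$ for all $P$, see \cite{VW}. With this bound and Markov's inequality, the proof of Theorem \ref{thm:size} carries over.
\end{proof}

\section{Conclusions}\label{sec:conc}
Against least favourable alternatives, the zero bias transform saves a factor of order $\log n$ in sample size over the BHEP test with the same weight. The tuning parameter matters more. The function $\kappa$ is strictly increasing, so any fixed decrease of $a$ eventually outweighs this factor. For the values $a=0.25$, $1$ and $3$ recommended in \cite{E}, we have $\kappa(a)\approx0.338$, $0.979$ and $1.79$. For model validation, (\ref{eq:main}) shows that the neighbourhood $\{\Delta_1\le\varepsilon\}$ has Kolmogorov radius asymptotic to $\sqrt{\kappa(a)/\log(1/\varepsilon)}$.

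Some questions remain. We have not determined whether the ratio of the two sides of (\ref{eq:main}) converges, and it may oscillate because $k$ is an integer. Our constants are not uniform in $a$ or $p$, so tuning parameters $a_n\to0$ and growing dimension are not covered. It would also be interesting to find the analogue of $\Psi_r$ for the Wasserstein distance.

\begin{thebibliography}{99}\small
\bibitem{BEH} L. Baringhaus, B. Ebner and N. Henze. The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed alternatives, with applications. \emph{Ann. Inst. Statist. Math.}, 69:969--995, 2017.
\bibitem{BH} L. Baringhaus and N. Henze. A consistent test for multivariate normality based on the empirical characteristic function. \emph{Metrika}, 35:339--348, 1988.
\bibitem{Cs} S. Cs\"org\H{o}. Consistency of some tests for multivariate normality. \emph{Metrika}, 36:107--116, 1989.
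\bibitem{E} B. Ebner. On combining the zero bias transform and the empirical characteristic function to test normality. arXiv:2002.12085, 2020.
\bibitem{EEHOR} B. Ebner, D. Edelmann, N. Henze, F. Ouimet and D. Richards. Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464, 2026.
\bibitem{EH} B. Ebner and N. Henze. Bahadur efficiencies of the Epps--Pulley test for normality. arXiv:2106.13962, 2021.
\bibitem{EHS} B. Ebner, N. Henze and D. Strieder. Testing normality in any dimension by Fourier methods in a multivariate Stein equation. \emph{Canad. J. Statist.}, 50:992--1033, 2022.
\bibitem{EP} T. W. Epps and L. B. Pulley. A test for normality based on the empirical characteristic function. \emph{Biometrika}, 70:723--726, 1983.
\bibitem{GPT} N. Gkoumas, N. Papadatos and S. Trevezas. Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395, 2026.
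\bibitem{GRR} M. Gnewuch, K. Ritter and R. R\"u{\ss}mann. Multi- and infinite-variate integration and $L^2$-approximation on Hilbert spaces with Gaussian kernels. arXiv:2412.05368, 2024.
\bibitem{GR} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 7:935--952, 1997.
\bibitem{GM} J. Gorham and L. Mackey. Measuring sample quality with kernels. \emph{Proc. Mach. Learn. Res.}, 70:1292--1301, 2017.
\bibitem{Ha} B. C. Hall. Holomorphic methods in analysis and mathematical physics. \emph{Contemp. Math.}, 260:1--59, 2000.
\bibitem{HW} N. Henze and T. Wagner. A new approach to the BHEP tests for multivariate normality. \emph{J. Multivariate Anal.}, 62:1--23, 1997.
\bibitem{HV} J. J. Holt and J. D. Vaaler. The Beurling--Selberg extremal functions for a ball in Euclidean space. \emph{Duke Math. J.}, 83:203--248, 1996.
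\bibitem{KOG} T. Karvonen, C. J. Oates and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. \emph{Math. Comp.}, 90:2209--2233, 2021.
\bibitem{KS} T. Karvonen and S. S\"arkk\"a. Gaussian kernel quadrature at scaled Gauss--Hermite nodes. \emph{BIT}, 59:877--902, 2019.
\bibitem{LB} B. G. Lindsay and P. Basak. Moments determine the tail of a distribution (but not much else). \emph{Amer. Statist.}, 54:248--251, 2000.
\bibitem{Ma} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VG} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423, 2021.
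\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}
We use the unitarity of the Segal--Bargmann transform, see \cite{Ha}, in the following form. The entire functions with $[g]_0<\infty$ are exactly the functions $g(z)=\int e^{itz}\hat g(t)\dd t$ with $\int|\hat g|^2/w<\infty$, and
\[
[g]_0^2=2\pi\sqrt{\pi a}\int_\R\frac{|\hat g(t)|^2}{w(t)}\dd t .
\]
The last integral is the squared norm in the Hilbert space with reproducing kernel (\ref{eq:M1}). This kernel stays positive semidefinite when the single term $C_aq^le_l(x)e_l(x')$ is subtracted. Hence $\sqrt{C_aq^l}\,e_l$ lies in the unit ball of that space, which is the first claim.

For $r=0$ we have $\int g(u-x)\dd\nu(u)=\int\hat g(t)e^{-itx}\varphi_\nu(t)\dd t$, and the Cauchy--Schwarz inequality gives the assertion.

For $r=1$ write $g(z)=g(0)+zg_1(z)$. By the mean value property, $|g|\le C[g]_1$ on the closed unit disc, and by the maximum principle the same holds for $g_1$. For $|z|\ge1$ we have
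\[
|g_1(z)|^2\le4\,\frac{|g(z)|^2+|g(0)|^2}{1+|z|^2}.
\]
Since $[1]_1<\infty$, it follows that $[g_1]_0\le C[g]_1$. Apply the case $r=0$ to $g_1$ and the measure $(u-x)\dd\nu(u)$, whose Fourier transform is $-i\varphi_\nu'-x\varphi_\nu$. The remaining term is $g(0)\varphi_\nu(0)$, and $|\varphi_\nu(0)|\le\int_0^1(|\varphi_\nu|+|\varphi_\nu'|)\dd t\le C\|\nu\|_1$. \qed

\subsection{Proof of Lemma \ref{lem:major}}\label{app:major}
Let $\ell(y)=h_k(y)/(yh_k'(0))$. The equation $h_k''-yh_k'+kh_k=0$ gives
\[
\ell(y)=\prod_{y_i\ne0}\left(1-\frac y{y_i}\right)=\sum_{j=0}^{(k-1)/2}(-1)^j\,\frac{(k-1)(k-3)\cdots(k-2j+1)}{(2j+1)!}\,y^{2j}.
\]
Consequently, for complex $y$ and real $t$,
\begin{equation}\label{eq:ell}
|\ell(y)|\le e^{\sqrt k|y|}\qquad\text{and}\qquad\ell(it)\ge1+(k-1)t^2/6 .
\end{equation}

\emph{Construction of $U$.} Put
\[
L(z)=\ell(\sqrt s\,z)^2\exp\left(-\frac{(s-1)z^2}2+xz\right),\qquad
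T=-x+\sqrt{s-1}\,\xi+\sum_{y_i\ne0}\frac{\sqrt s\,(E_i+E_i')}{y_i},
\]
where $\xi$ is standard normal, the $E_i$ and $E_i'$ are standard exponential, and all are independent. Then $\E e^{zT}=1/L(z)$ in some strip $|\re z|<\epsilon$. Let $T^+$ and $T^-$ be the positive and negative parts of $T$. Following \cite{HV}, define
\[
U(z)=L(z)\,\E e^{zT^+}\quad(\re z<\epsilon),\qquad
U(z)=1+L(z)\big(1-\E e^{-zT^-}\big)\quad(\re z>-\epsilon).
\]
The two expressions agree in the strip, because $e^{zT^+}+e^{-zT^-}=1+e^{zT}$. So $U$ is entire. We may write $U=\mathbf 1\{\re z\ge0\}+LR$, where $R(z)=\E e^{zT^+}$ for $\re z<0$ and $R(z)=1-\E e^{-zT^-}$ otherwise. We have $0\le R\le1$ on $\R$ and $|R|\le2$ everywhere. Thus $U$ is real and bounded on $\R$, it satisfies $U\ge I$ there, and
\begin{equation}\label{eq:UL}
|U(z)|\le1+2|L(z)|\qquad\text{for all complex }z .
\end{equation}

\emph{Proof of (\ref{eq:U1}).} By Fourier inversion and (\ref{eq:ell}), the density of $T$ is at most $(2\pi)^{-1}\int|L(it)|^{-1}\dd t\le C/\sqrt k$. Since $T+x$ is symmetric, $-T$ has the law of $T+2x$. Hence the Kolmogorov distance between $T$ and $-T$ is at most $C|x|/\sqrt k$. For $u>0$ the function $t\mapsto e^{-ut^+}$ is monotone with values in $[0,1]$, so
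\[
|R(u)+R(-u)-1|=\big|\E e^{-uT^+}-\E e^{-u(-T)^+}\big|\le C|x|/\sqrt k .
\]
The left-hand side of (\ref{eq:U1}) equals
\[
\frac{e^{-x^2/2}}{\sqrt{2\pi}}\int_\R R(u)\,\ell(\sqrt s\,u)^2e^{-su^2/2}\dd u .
\]
The factor multiplying $R$ is even. Its integral is $\sqrt{2\pi/s}\int\ell^2\dd N=\sqrt{2\pi}\,\tau_k$, because the Gauss--Hermite rule is exact for $\ell^2$. This proves (\ref{eq:U1}).

\emph{Proof of (\ref{eq:U2}).} By (\ref{eq:UL}), $[UG_k]_r\le[G_k]_0+2[LG_k]_r$, and $[G_k]_0^2\le Ck$ for large $k$. Let $z=u+iv$. Since $1/a=s^2-1$,
\[
\big|e^{-(s-1)z^2/2}\big|^2e^{-v^2/a}=e^{-(s-1)(u^2+sv^2)}\le e^{-(s-1)|z|^2}.
\]
Together with (\ref{eq:ell}) and $|x|\le\sqrt k$, this gives for large $k$
\[
|L(z)G_k(z)|^2e^{-v^2/a}\le\exp\left(6\sqrt{sk}\,|z|-\frac{(s-1)|z|^2}2\right).
\]
Put $c_1=\log(1/q)/(6\sqrt s)$ and $C_0=c_1+24\sqrt s/(s-1)$. The region $|z|\le c_1\sqrt k$ contributes at most $Cq^{-k}$ to $[LG_k]_r^2$, and the region $|z|\ge C_0\sqrt k$ at most $C$. These terms and $[G_k]_0^2$ are negligible compared with $k^{-9/2}q^{-2k}$.

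On the annulus in between we write
\[
L(z)=\frac{\tau_k\,e^{xz}}{\sqrt s\,z^2}\,A(z),\qquad A(z)=h_k(\sqrt s\,z)^2e^{-(s-1)z^2/2}.
\]
There $|G_k|\le C$ and $|z|^2\ge c_1^2k$, while $\tau_k\le C/\sqrt k$. So the annulus contributes at most
\[
Ck^{-3-r}\exp\big(2C_0|x|\sqrt k\big)\,[A]_0^2 .
\]
Dividing (\ref{eq:M2}) by $\sqrt{1-z}$ and comparing coefficients gives $A=\sum_{j=0}^kb_{k-j}\sqrt{b_j}\,e_{2j}$. By Lemma \ref{lem:dual},
\[
[A]_0\le C\sum_{j=0}^k(j+1)^{-1/4}q^{-j}\le Ck^{-1/4}q^{-k},
\]
and (\ref{eq:U2}) follows. \qed

\subsection{Proof of Lemma \ref{lem:alias}}\label{app:alias}
Evaluate all polynomials at a zero $y$ of $h_k$. The zeros are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\ldots,\sqrt{k-1}$. Hence $y^2\le4(k-1)$. The recurrence $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives by induction
\[
\sigma_j:=\sum_{l<j}h_l^2=j\,(h_j^2+h_{j-1}^2)-\sqrt j\,y\,h_jh_{j-1}.
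\]
Thus $\sigma_k=kh_{k-1}^2$, and for $j\ge k$
\[
\sigma_j\ge(j-y^2/4)\,h_j^2\ge(j-k+1)\,h_j^2,\qquad\sigma_j\ge j\,(|h_j|-|h_{j-1}|)^2 .
\]
The first bound yields $\sigma_{j+1}\le\sigma_j\,(j-k+2)/(j-k+1)$, so that $\sigma_j\le(j-k+1)\sigma_k$. The second then yields $|h_j|-|h_{j-1}|\le\sqrt{j-k+1}\,|h_{k-1}|$. Summing and using $h_k=0$, we obtain $h_j^2\le(j-k+1)^3h_{k-1}^2$. Since $\sum_i\lambda_ih_{k-1}(y_i)^2=1$, it follows that
\[
0\le\sum_i\lambda_ih_j(y_i)^2\le(j-k+1)^3 .
\]
As $\int h_j^2\dd N=1$, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:null}}\label{app:null}
We adapt the linearization of \cite{E,HW} to triangular arrays, in any dimension $p\ge1$. Let $\eta(x)\in L^2$ be the function $t\mapsto e^{it\cdot x}-\varphi_0(t)$ if $r=0$, and $t\mapsto(ix+t)e^{it\cdot x}$ if $r=1$. Then
\[
T_{n,r}=\Big\|\frac1{\sqrt n}\sum_{j=1}^n\eta(Y_{n,j})\Big\|_{L^2}^2,\qquad\Delta_r(Q)=\Big\|\int\eta\dd Q\Big\|_{L^2}^2 .
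\]
The map $\eta$ is twice continuously differentiable, and the norms of $\eta$, $\eta'$ and $\eta''$ are at most $C(1+|x|)$. By the moment bound, $\overline X_n$ and $V_n=n^{-1}\sum_j(X_jX_j^\top-\mathrm I_p)$ are $O_{\mathbb P}(n^{-1/2})$. Therefore, uniformly in $j$,
\[
Y_{n,j}-X_j=-\overline X_n-\tfrac12V_nX_j+O_{\mathbb P}(n^{-1})(1+|X_j|).
\]
We insert this into Taylor's formula for $\eta(Y_{n,j})$. The remainders contribute $O_{\mathbb P}(n^{-3/2})\sum_j(1+|X_j|)^3=o_{\mathbb P}(1)$. By Chebyshev's inequality, the averages of $\eta'(X_j)$ and $\eta'(X_j)\otimes X_j$ differ from their expectations by $O_{\mathbb P}(n^{-1/2})$. Hence
\[
\frac1{\sqrt n}\sum_{j=1}^n\eta(Y_{n,j})=\sqrt n\int\eta\dd Q_n+\frac1{\sqrt n}\sum_{j=1}^n\chi_{Q_n}(X_j)+o_{\mathbb P}(1),
\]
where
\[
\chi_Q(x)=\eta(x)-\int\eta\dd Q-\int\eta'(u)\Big[x+\tfrac12(xx^\top-\mathrm I_p)u\Big]\dd Q(u).
\]
The first term on the right tends to zero by assumption.

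By Skorokhod's representation, choose $X^{(n)}\sim Q_n$ and a standard normal $X$ with $X^{(n)}\to X$ almost surely. We have $\|\chi_{Q_n}(x)\|_{L^2}\le C(1+|x|^2)$, and the sixth moments are bounded. By uniform integrability, $\chi_{Q_n}(X^{(n)})\to\chi_{N_p}(X)$ in mean square. Both variables are centred. For independent copies of the pair $(X^{(n)},X)$, the two normalized sums therefore differ by a term that tends to zero in mean square. The central limit theorem in Hilbert spaces now gives a limit law that does not depend on the sequence $(Q_n)$. The choice $Q_n=N_p$ identifies it as the limit under $H_0$. \qed

\end{document}
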